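# Nearly Tight Bounds for Static Subadditive Bundle Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller holds $m$ items, each in at least $B$ copies, and faces $n$ single-minded buyers. Their bundles are known, their values are independent with known finite distributions, and an almighty adversary orders them. Fotakis, Platanos and Tolias gave a static, anonymous and subadditive menu of bundle prices that is $O(m^{1/(B+1)})$-competitive, which is the integrality gap of the ex-ante linear program. We show that, for every fixed $B\ge2$ and polynomially many buyers, the optimal exponent for such menus is $1/(B+2)$.

For every $B$, we prove that an $O((m\log^3 n)^{1/(B+2)})$-competitive menu exists; we do not compute it efficiently. For fixed $B\ge 2$, we prove a lower bound of $\Omega(m^{1/(B+2)}/\log m)$ with fewer than $m$ buyers. It applies to every static menu under which the whole stock is on sale and each buyer takes at most one entry. If every item has exactly one copy, a single price is $O(\log^3 n)$-competitive.

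Our methods also determine the cost of non-adaptive thresholds under arbitrary downward-closed constraints in adversarial order. It is $n^{1/3}$ up to a factor $O(\log^{2/3}n)$, whereas adaptive algorithms lose only a polylogarithmic factor.

## 1 Introduction

A static menu is among the simplest ways to sell limited resources. The seller announces prices once and honors them while stock lasts. We ask how much welfare this simplicity costs when each buyer needs an entire bundle of items.

**General Background.** Prophet inequalities compare an online allocation with the expected optimum in hindsight. For one item, a fixed price earns half of this benchmark [Sam84], and item prices do the same for XOS valuations [FGL15]. Complementarities make the problem harder. With bundles of size at most $d$, the optimal ratio of item prices is $d+1$ [CCFPW22]. Chawla, Miller and Teng [CMT19] showed that bundle prices do much better on intervals and trees.

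**Context and Motivation.** Fotakis, Platanos and Tolias [FPT25] extended static bundle pricing to arbitrary single-minded markets. With at least $B$ copies of each of $m$ items, they obtain the ratios $O(d^{1/B})$ and $O(m^{1/(B+1)})$. Their menus are subadditive, so that each buyer takes a single entry.

The exponent $1/(B+1)$ is optimal against their benchmark, the ex-ante linear program. To see this, take $n$ buyers of value one, and create an item with $B$ copies for every set of $B+1$ buyers. The optimum is $B$, while the linear program has value $nB/(B+1)$.

Much less is known against the prophet. The polynomial lower bounds of [FPT25, FPT26] use exponentially many buyers. They have to, because they apply to all online algorithms, and Rubinstein's adaptive algorithm is $O(\log^2n)$-competitive [Rub16]. For markets of polynomial size, three questions remain:

> 1. *Can static prices beat the integrality gap of the ex-ante relaxation?*
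> 2. *Can they match the polylogarithmic guarantee of adaptive algorithms?*
> 3. *How does the answer depend on the number of copies?*

**Contribution in a Nutshell.** We answer these questions for subadditive menus facing an almighty adversary. With polynomially many buyers, the optimal worst-case ratios are as follows. Tildes hide polylogarithmic factors.

| Capacities | Guarantee of [FPT25] | This paper |
|---|---|---|
| all equal to $1$ | $O(\sqrt m)$ | $O(\log^3 n)$ |
| all at least $B$, for fixed $B\ge2$ | $O(m^{1/(B+1)})$ | $\widetilde\Theta(m^{1/(B+2)})$ |

Thus the worst-case ratio rises from polylogarithmic to about $m^{1/4}$ when a second copy is added, and only then begins to fall. The same method gives nearly tight bounds for non-adaptive thresholds under general downward-closed constraints.

## 2 Model, Technical Overview and Main Results

**Model.** Each item $e$ in a set $\mathcal M$ of $m$ items has $c(e)\ge B$ interchangeable copies, all of which are on sale. There are $n\ge3$ buyers. Buyer $b$ has value $v_b\ge0$ for any set containing a known nonempty bundle $S_b$, and value zero otherwise. The values are independent, with known distributions of finite support.

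A multiset of bundles is *feasible* if each item $e$ occurs in at most $c(e)$ of them. A set of buyers is feasible if their bundles are. Let $d=\max_b|S_b|$, and let $r$ be the largest size of a feasible set of buyers.

A *menu* is a finite list of entries, each consisting of a set of items, a nonnegative price and a quota. It may be random, but it is fixed independently of the realized values. An entry is *available* if its quota is not used up and all its items are in stock.

An arriving buyer takes a utility-maximizing collection of available entries and consumes one copy of each item in their union. She buys when her value equals the cost, and never buys goods that are worthless to her. The arrival order is chosen by an *almighty adversary*, who sees the menu and all the values. (In [FPT25], a buyer may select an entry that is out of stock and receive nothing. The two conventions agree when buyers only take entries for their own bundles.)

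A menu is *subadditive* if the following holds in every run: whenever available entries cover the arriving buyer's bundle, a single available entry covers it at no higher cost. Under such a menu, each buyer takes at most one entry.

Let $\mathrm{OPT}$ be the expected maximum value of a feasible set of buyers. A menu is $\rho$-competitive if its expected welfare is at least $\mathrm{OPT}/\rho$.

### 2.1 Pricing Beyond the Ex-Ante Relaxation

Our framework has two steps.

The first step extracts independent demand from the prophet's correlated allocation. Suppose that the prophet serves $t$ buyers, and reveal a small random subset of them. By an entropy argument, the next $\Theta(\sqrt t/\log n)$ winners are then nearly independent. This gives a product distribution of demand that is feasible with probability $0.99$.

The second step finds prices. We maximize the value of the demand, penalized by the probability that it is infeasible. At an optimum, the price of a bundle is essentially proportional to the probability that adding it destroys feasibility. A union bound shows that these prices are subadditive.

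**General Single-Minded Setting.** A feasible allocation contains few large bundles, so the two steps handle those well. Small bundles can be priced by the ex-ante relaxation.

**Theorem 1.** *Every single-minded market with capacities at least $B\ge1$ admits a static, anonymous and subadditive menu with competitive ratio*
$$O\Big(\min\big\{(m\log^3n)^{1/(B+2)},\ \sqrt r\,\log n,\ d^{1/B}\big\}\Big).$$

The implied constant is absolute. The third bound is due to [FPT25].

**Unit Capacities.** With one copy per item, the seller can remove the harmful bundles from the menu in advance.

**Theorem 2.** *If every item has exactly one copy, there is an $O(\log^3n)$-competitive static, anonymous and subadditive menu whose entries all have the same price.*

**Downward-Closed Constraints.** Now let the feasible sets form an arbitrary downward-closed family on $[n]$ that contains all singletons and has rank $r$. Values are as above. A *non-adaptive threshold rule* fixes possibly random and correlated thresholds $\theta_b\in[0,\infty]$ in advance. It accepts $b$ exactly when $v_b\ge\theta_b$ and feasibility is preserved.

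**Theorem 3.** *For every such family, some non-adaptive threshold rule is $O(\min\{(n\log^2n)^{1/3},\sqrt r\log n\})$-competitive against an almighty adversary.*

### 2.2 Lower Bounds

With two copies per item, two buyers can be harmless separately and yet exhaust the market together. We place such pairs so that a birthday argument finds one under any menu that attracts many buyers.

**Theorem 4.** *For every $B\ge2$ and every sufficiently large integer $\rho$, there is a single-minded market with i.i.d. Bernoulli values, all capacities equal to $B$, and*
$$m=\rho^{B+2},\qquad n\le\rho^3,\qquad d\le2B\rho^B,\qquad r\le\max\{\rho^2,B\rho\},$$
*with the following property. Against an almighty adversary, every static menu under which each buyer takes at most one entry has competitive ratio $\Omega(\rho/(B+\log\rho))$. This holds even for random menus with arbitrary item sets, arbitrary quotas and personalized prices.*

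For fixed $B\ge2$, this one family matches all three bounds of Theorem 1 up to polylogarithmic factors. Theorem 4 does not cover menus that make buyers assemble their bundles from several rationed entries; see the remark after its proof.

**Theorem 5.** *For every integer $\rho\ge2$, there is a downward-closed instance with $n=\rho^3$, rank $\rho^2+1$, i.i.d. Bernoulli values and a fixed known arrival order, on which every non-adaptive threshold rule has competitive ratio at least $\rho/10$.*

## 3 Related Work

**Bundle Pricing.** The closest work is [FPT25]. We borrow its idea of offering each bundle at two prices and rationing the cheaper one, as well as its use of a grand bundle for rare large values. Lemma 9 is a mild variant of its $O(d^{1/B})$ theorem. Its $\widetilde\Omega(m^{1/(B+2)})$ lower bound has the same exponent as Theorem 4, but comes from a different construction with exponentially many buyers. For unit capacities, [FPT26] proves an $\Omega(d/\log d)$ lower bound, and its qualitatively independent partitions give $m^{1/2-o(1)}$. Hence the dependence on $n$ in our upper bounds cannot be dropped in general.

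**Static versus Dynamic Pricing.** Following [Rub16, RS26], Zhang [Zha26] showed that the optimal adaptive ratio under downward-closed constraints is $\Theta(\log^2n/\log\log n)$. Non-adaptive thresholds have been studied mainly for matroids, where they can lose a factor $\Omega(\log n/\log\log n)$ [FSZ21]; see also [Jia26].

**Techniques.** The entropy step in Lemma 10 is the standard conditioning argument behind correlation rounding [RT12] and finite de Finetti theorems [BGK24]. Paying for a few fixed winners by a union bound, and recovering through concentration, is an idea of [Rub16]. Theorem 2 also uses a small fingerprint of an independent set, in the spirit of Kleitman and Winston [KW82]. Prices derived from blocking probabilities resemble Kelly's implied costs in loss networks [Kel88].

**Computation.** Our upper bounds are information-theoretic. For fixed $B$, even the offline problem is hard to approximate within $m^{1/(B+1)-\varepsilon}$ [BGN03].

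## 4 Notation and Preliminaries

Let $\mathrm{BEST}$ be the supremum of the expected welfare of subadditive menus. For a nonnegative vector $y$, let $|y|$ be the sum of its entries. We set $0/0=0$.

For a sum $X$ of independent Bernoulli variables, we use the following Chernoff bounds. If $\mathbb EX\le\mu$, then $\Pr[X\ge2\mu]\le\exp(-\mu/3)$ and $\Pr[X\ge10\mu]\le\exp(-10\mu)$. If $\mathbb EX\ge\mu$, then $\Pr[X\le\mu/2]\le\exp(-\mu/8)$.

Let $\tau\ge 0$ solve $\tau=\sum_b\mathbb E(v_b-\tau)^+$. The next lemma is the classical single-item argument.

**Lemma 6.** $\mathrm{BEST}\ge\tau$.

*Proof.* Offer $\mathcal M$ once, at price $\tau$. Let $u$ be the probability that all values are below $\tau$. The expected revenue is $(1-u)\tau$. Buyer $b$ obtains utility $(v_b-\tau)^+$ whenever all other values are below $\tau$. By independence, the expected total utility is at least $u\tau$. ∎

For $t\in[n]$, let $V_t$ be the largest $w$ such that some feasible set of $t$ buyers has all its values at least $w$. Put $V_t=0$ if $t>r$. Let $w_t$ be the largest $w$ with $\Pr[V_t\ge w]\ge1/n$. Then
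$$\mathbb E\min\{V_t,\tau\}\le\min\{w_t,\tau\}+\tau/n.$$

The $t$-th largest value in a feasible set is at most $V_t$. Split each value as $\min\{v_b,\tau\}+(v_b-\tau)^+$. It follows that every random feasible set $A$ of at most $k$ buyers, even one that depends on the values, satisfies
$$\mathbb E\sum_{b\in A}v_b\ \le\ 2\tau+\sum_{t\le \min\{k,n\}}\min\{w_t,\tau\}.\tag{1}$$

When $t$ is fixed, we call $b$ *active* if $v_b\ge w_t$, and write $a_b$ for the probability of this event. With probability at least $1/n$, there is a feasible set of $t$ active buyers. Finally, put $t_0=10^6\ln^2n$.

## 5 General Framework: Prices from Blocking Probabilities

For each requested bundle $S$, let $q_{S,v}=\sum_{b:S_b=S}\Pr[v_b=v]$. A *plan* is a vector $z$ with $0\le z_{S,v}\le q_{S,v}$. Write
$$z_S=\sum_vz_{S,v},\qquad W_S(z)=\sum_vv\,z_{S,v},\qquad W(z)=\sum_SW_S(z).$$

Let $\Pi(z)$ be the random multiset containing $\mathrm{Poisson}(6z_S)$ copies of each $S$, independently. A multiset *fills* an item $e$ if at least $c(e)$ of its members contain $e$. Define
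$$f(z)=\Pr[\Pi(z)\text{ is infeasible}],\qquad \beta_z(S)=\Pr[\Pi(z)\text{ fills some item of }S].$$

A positive function $p$ on the requested bundles is *strictly subadditive* if $p(S)<\sum_{i=1}^jp(T_i)$ whenever $S\subseteq T_1\cup\dots\cup T_j$, except when $j=1$ and $T_1=S$. An example is $1+|S|$. We say that $p$ *supports* $z$ if $z_{S,v}=q_{S,v}$ for all $v>p(S)$, and $z_{S,v}=0$ for all $v<p(S)$.

### 5.1 Menu Construction

**Lemma 7.** *If a strictly subadditive function $p$ supports a plan $z$, then*
$$\mathrm{BEST}\ \ge\ \frac18\sum_{S:\ \beta_z(S)\le1/24}W_S(z).$$

*Proof.* For each requested bundle $S$, write $x=z_{S,p(S)}$ and $q=q_{S,p(S)}$. Offer $S$ at price $p(S)+\delta$ with quota $n$. If $x>0$, also offer *discounted* copies at price $p(S)-\delta$:

- If $z_S\ge1/2$, offer $\lceil x\rceil$ of them.
- Otherwise, offer one with probability $x/\min\{1,q\}$, using an independent coin.

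Choose $\delta>0$ so small that all prices are positive and, for every $S$, two conditions hold. First, no possible value other than $p(S)$ lies within $\delta$ of $p(S)$. Second, every cover of $S$, other than a single entry for $S$, costs more than $p(S)+\delta$.

If any cover of $S$ is available, so is the undiscounted entry for $S$. Hence the menu is subadditive, and buyers take only entries for their own bundles.

*Demand.* Call a buyer of $S$ *high* if her value exceeds $p(S)$, and *marginal* if it equals $p(S)$. Let $Y_S$ be the minimum of the number of marginal buyers and the number of discounted copies.

We claim that $\mathbb EY_S\ge x/2$. In the first case, assign each marginal buyer to one of the $j=\lceil x\rceil$ copies at random. Counting the copies that are hit gives $\mathbb EY_S\ge j(1-\exp(-x/j))\ge x/2$. In the second case, a marginal buyer exists with probability at least $1-\exp(-q)\ge\min\{1,q\}/2$.

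Let $X_S$ be $p(S)Y_S$ plus the total value of the high buyers of $S$. Since $p$ supports $z$,
$$\mathbb EX_S\ge W_S(z)/2.\tag{2}$$

*Independent units.* We next bound $Y_S$ by a variable $Y_S'$ that is independent of the identities and values of the high buyers. If $z_S\ge1/2$, take $Y'_S=\lceil x\rceil\le2z_S$.

If $z_S<1/2$, each buyer of $S$ is high with probability less than $1/2$. Conditioned on the high buyers and their values, the expected number of marginal buyers is then at most $2q$. So $Y_S=1$ with conditional probability at most $2x$. We can therefore couple $Y_S\le Y_S'$ with an independent $Y_S'\sim\mathrm{Bernoulli}(2x)$. Different bundles involve different buyers and coins, so these couplings can be made independently.

Associate with $S$ a collection of *units*, each representing a copy of $S$. There is one unit for each buyer of $S$; it is present when she is high, and its weight is her value. There is also one unit of weight $p(S)$ for each Bernoulli term of $Y_S'$, where a deterministic integer is viewed as a sum of ones.

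All units are independent. The present units of $S$ have expected number at most $3z_S$. Their total weight is at least $X_S$, and its expectation is at most $W_S(z)+2p(S)z_S\le3W_S(z)$.

*Blocking.* Let $\beta'$ be the probability that the present units of all bundles fill an item of $S$. We show that $\beta'\le2\beta_z(S)$.

Replace each unit of probability $a$ by $\mathrm{Poisson}(2a)$ copies. The resulting multiset is dominated by $\Pi(z)$. Call a unit *light* if $a\le1/2$, and *heavy* otherwise. For light units $1-\exp(-2a)\ge a$, so we may couple them below their replacements.

With probability at least $\beta'$, the present light units and all the heavy units together fill some $e\in S$. Choose such an $e$ as a function of the light units. If $j$ heavy units contain $e$, their replacements contribute an independent Poisson variable of mean at least $j$. This variable is at least $j$ with probability at least $1/2$, because $\mathrm{Poisson}(j)$ has median $j$. Thus $\beta_z(S)\ge\beta'/2$.

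Let $\mathcal E_S$ be the event that the present units exceed the capacity of some item of $S$. On $\mathcal E_S$, an item of $S$ remains filled after any one unit is deleted. Applying independence to each unit of $S$ gives
$$\mathbb E[X_S\mathbf 1_{\mathcal E_S}]\le3\beta'W_S(z)\le6\beta_z(S)W_S(z).\tag{3}$$

*Welfare.* In any arrival order, the sales of a bundle never exceed its number of present units. This remains true if we also count an arriving buyer who is high, or who is marginal and finds a discounted copy left. Outside $\mathcal E_S$, therefore, no such buyer of $S$ lacks stock.

In that case all high buyers of $S$ are served, and at least $Y_S$ discounted copies go to buyers of value at least $p(S)$. The welfare from $S$ is then at least $X_S/2$. By (2) and (3), its expectation is at least $W_S(z)/8$ whenever $\beta_z(S)\le1/24$. ∎

### 5.2 Finding Supporting Prices

The next lemma makes no assumption about prices. It turns any plan that is likely to be feasible into a menu.

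**Lemma 8.** *If a plan $z^0$ satisfies $f(z^0)\le1/100$, then $W(z^0)\le20\,\mathrm{BEST}$.*

*Proof.* Assume $W(z^0)>0$. Define
$$\sigma(z)=\frac1{30}-f(z)-\eta\sum_Sz_S(1+|S|),$$
where $\eta>0$ is small enough that $\sigma(z^0)\ge1/60$. Let $z$ maximize $W(z)\sigma(z)$ over the compact box of plans. Write $W=W(z)$ and $\sigma=\sigma(z)$. The maximum is positive, so
$$0<\sigma\le1/30,\qquad f(z)<1/30,\qquad W\ge W(z^0)/2.$$

There are finitely many feasible multisets, so $f$ is smooth. Differentiating the Poisson probabilities gives $\partial f/\partial z_{S,v}=6\pi(S)$, where
$$\pi(S)=\Pr[\Pi(z)\text{ is feasible and fills some item of }S].$$
If $S\subseteq\bigcup_iT_i$, a union bound gives $\pi(S)\le\sum_i\pi(T_i)$. Hence
$$p(S)=\frac W\sigma\Big(6\pi(S)+\eta(1+|S|)\Big)$$
is strictly subadditive. The derivative of the objective in the coordinate $z_{S,v}$ equals $\sigma\cdot(v-p(S))$. By optimality, $p$ supports $z$.

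If $p(S)\le W$, then $\pi(S)\le\sigma/6$, and so
$$\beta_z(S)\le f(z)+\pi(S)\le\tfrac1{30}+\tfrac1{180}<\tfrac1{24}.$$

On bundles with $p(S)>W$, the plan uses only values above $W$. Its total mass on these bundles is thus at most one. Since $v\le\tau+(v-\tau)^+$, they contribute at most $2\tau$ to $W$. Lemmas 6 and 7 now give $W\le8\,\mathrm{BEST}+2\tau\le10\,\mathrm{BEST}$. ∎

For small bundles, we use the scaled ex-ante relaxation of [FPT25].

**Lemma 9.** *Let $\gamma\ge17$. If every requested bundle $S$ satisfies $\sum_{e\in S}(17/\gamma)^{c(e)}\le1/24$, then some subadditive menu that lists only requested bundles is $16\gamma$-competitive.*

*Proof.* Assume $\mathrm{OPT}>0$. Maximize $W(z)-\eta\sum_Sz_S(1+|S|)$ over plans that satisfy $\sum_{S\ni e}z_S\le c(e)/\gamma$ for all $e$. The prophet's marginals, divided by $\gamma$, form such a plan. For small $\eta>0$, the optimizer therefore has $W(z)\ge\mathrm{OPT}/(2\gamma)$.

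Let $\lambda_e\ge0$ be optimal dual variables for the item constraints. By complementary slackness, $z$ is supported by the strictly subadditive function $\sum_{e\in S}\lambda_e+\eta(1+|S|)$.

The load of $e$ in $\Pi(z)$ is Poisson with mean at most $6c(e)/\gamma$. So $e$ is filled with probability at most
$$\frac{(6c(e)/\gamma)^{c(e)}}{c(e)!}\le(17/\gamma)^{c(e)}.$$
Thus $\beta_z(S)\le1/24$ for every $S$, and the menu of Lemma 7 has the required welfare. ∎

## 6 From the Prophet to Independent Demand

**Lemma 10.** *Let $\mathcal F$ be a downward-closed family on $[n]$, and let $R$ contain each $b$ independently with probability $a_b$. Suppose that $t\ge t_0$ and that, with probability at least $1/n$, the set $R$ contains a member of $\mathcal F$ of size $t$. Then there is a vector $y$ such that:*

1. *$0\le y_b\le a_b$ for all $b$, and $|y|=\Omega(\sqrt t/\ln n)$.*
2. *With probability at least $0.99$, the multiset with independent $\mathrm{Poisson}(6y_b)$ copies of each $b$ has no repetitions and belongs to $\mathcal F$.*

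*Proof.* Condition on the event that $R$ contains such a member. Choose one, $I$, by a fixed rule, and let $b_1,\dots,b_t$ be a uniformly random ordering of $I$. This sequence is exchangeable. Put
$$\varepsilon=10^{-3},\qquad K=\lfloor\varepsilon\sqrt t/\ln n\rfloor\ge1,\qquad J=\lceil K\ln n/\varepsilon\rceil.$$
Then $JK\le2\varepsilon t/\ln n$.

*Step 1: Removing correlations.* Let $H_j=H(b_{j+1}\mid b_1,\dots,b_j)$ be the conditional entropy, in nats. By exchangeability, $\ln n\ge H_0\ge H_1\ge\dots\ge0$. Hence some $j\in\{0,K,\dots,(J-1)K\}$ satisfies $H_j-H_{j+K}\le\varepsilon/K$.

Let $F=(b_1,\dots,b_j)$. Given $F$, let $\mu_F$ be the law of $b_{j+1}$, and let $\nu_F$ be the joint law of $b_{j+1},\dots,b_{j+K}$. Every marginal of $\nu_F$ equals $\mu_F$. By the chain rule,
$$\mathbb E_F\,\mathrm{KL}\big(\nu_F\,\|\,\mu_F^{\otimes K}\big)=\sum_{i=0}^{K-1}(H_j-H_{j+i})\le\varepsilon.$$
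So the divergence is at most $4\varepsilon$ with probability at least $3/4$ over $F$.

Every tuple in the support of $\nu_F$ has distinct entries that form a member of $\mathcal F$. Moreover, $\mathrm{KL}(\nu\|\mu)\ge-\ln\mu(\operatorname{supp}\nu)$ for all distributions $\nu,\mu$. With probability at least $3/4$ over $F$, we therefore have
$$\Pr[K\text{ independent draws from }\mu_F\text{ are distinct and form a member of }\mathcal F]\ge1-4\varepsilon.\tag{4}$$

*Step 2: Comparing with the prior.* The measure $\mu_F$ might favor elements that rarely belong to $R$. To rule this out, define
$$Z_F=\{b:\ a_b<t\mu_F(b)/100\}.$$
Each possible value of $F$ determines a fixed set $Z_F$, and there are at most $n^j\le\exp(2\varepsilon t)$ such values. Under the original product distribution, each of these sets meets $R$ in at most $t/100$ elements in expectation.

Apply a Chernoff bound and a union bound, and then divide by the probability of the conditioning event. The conditional probability that any of these sets meets $R$ in at least $t/10$ elements is at most
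$$n\exp(2\varepsilon t-t/10)\le1/10.$$
Given $R$ and $F$, the element $b_{j+1}$ is uniform on $t-j$ elements of $R$. Consequently,
$$\mathbb E_F\,\mu_F(Z_F)=\Pr[b_{j+1}\in Z_F]\le\frac1{10}+\frac{t/10}{t-j}\le\frac14.$$
So $\mu_F(Z_F)\le1/2$ with probability at least $1/2$. Fix an $F$ that satisfies both this inequality and (4).

*Step 3: Defining the demand.* Put $y_b=\varepsilon K\mu_F(b)/6$ outside $Z_F$, and $y_b=0$ on $Z_F$. Then $y_b\le a_b$ and $|y|\ge\varepsilon K/12$.

The Poisson multiset can be coupled to lie inside a sample of $\mathrm{Poisson}(\varepsilon K)$ independent draws from $\mu_F$. By Markov's inequality, there are more than $K$ draws with probability at most $\varepsilon$. By (4), the total failure probability is at most $5\varepsilon<0.01$. ∎

## 7 General Single-Minded Combinatorial Auctions: The Proof of Theorem 1

The bound $O(d^{1/B})$ is Lemma 9 with $\gamma=17(24d)^{1/B}$.

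**Allocations with Few Winners.** Fix $t\ge t_0$, and apply Lemma 10 to the active buyers. Define a plan by
$$z^0_{S,v}=\mathbf 1\{v\ge w_t\}\sum_{b:S_b=S}\frac{y_b}{a_b}\Pr[v_b=v].$$
Then $z^0_S=\sum_{b:S_b=S}y_b$, so $f(z^0)\le1/100$. Also $W(z^0)\ge w_t|y|$. Lemma 8 gives
$$\min\{w_t,\tau\}=O\big(\ln n/\sqrt t\big)\cdot\mathrm{BEST}.\tag{5}$$
For $t<t_0$, the same bound follows from Lemma 6. By (1), every random feasible set $A$ of at most $k$ buyers satisfies
$$\mathbb E\sum_{b\in A}v_b=O(\sqrt k\ln n)\cdot\mathrm{BEST}.\tag{6}$$
Taking $k=r$ proves the second bound of the theorem.

**Large Bundles.** Put
$$\rho=\big((B+1)m\ln^3n\big)^{1/(B+2)},\qquad \ell=\rho^B/\ln n\ge1.$$
Call an item *scarce* if its capacity is at most $B+1$. Call a bundle *large* if it has more than $\ell$ scarce items, and *small* otherwise.

A feasible allocation contains at most $(B+1)m/\ell=\rho^2/\ln^2n$ large bundles. By (6), their contribution to $\mathrm{OPT}$ is $O(\rho)\cdot\mathrm{BEST}$.

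**Small Bundles.** We cannot simply list the small bundles, since other buyers might assemble large bundles from them. We first delete a few items to prevent this.

Mark each scarce item independently with probability $1/(4\ell)$. A buyer *survives* if her bundle has no marked item. Each buyer of a small bundle survives with probability at least $3/4$. The probability that any buyer with more than $12\ell\ln n=12\rho^B$ scarce items survives is at most $n\cdot n^{-3}\le1/9$.

By averaging, there is a marking with two properties. Every survivor requests at most $12\rho^B$ scarce items, and the survivors carry at least half of the contribution of small bundles to $\mathrm{OPT}$.

Take $\gamma=17\cdot400\rho$. Since $m\le\rho^{B+2}$, every surviving bundle $S$ satisfies
$$\sum_{e\in S}(17/\gamma)^{c(e)}\le\frac{12\rho^B}{(400\rho)^B}+\frac m{(400\rho)^{B+2}}<\frac1{24}.$$
Apply Lemma 9 to the survivors. No entry of the resulting menu contains a marked item, so the remaining buyers cannot cover their bundles. The menu therefore keeps its subadditivity and its welfare in the full market.

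Small bundles thus also contribute $O(\rho)\cdot\mathrm{BEST}$. Since $(B+1)^{1/(B+2)}\le2$, the theorem follows. ∎

## 8 Unit Capacities: The Proof of Theorem 2

For a set $Z$ of buyers, let $A(Z)$ be the set of buyers whose bundles are disjoint from $\bigcup_{b\in Z}S_b$. Fix $t\ge t_0$ with $w_t>0$, and put
$$s=\Big\lfloor\frac t{100\ln n}\Big\rfloor,\qquad\Delta=\frac{2t\ln n}s,\qquad k=\Big\lfloor\frac s{8\ln n}\Big\rfloor.$$

**Menu Construction.** Call a set $Z$ of at most $2s$ buyers *poor* if the expected number of active buyers in $A(Z)$ is less than $t/4$. The probability that some poor $Z$ has at least $t/2$ active buyers in $A(Z)$ is at most
$$(n+1)^{2s}\exp(-t/12)<1/n.$$
So there is a realization that has no such $Z$, and has a feasible set $I$ of $t$ active buyers. Fix it.

Draw $s$ members of $I$ independently and uniformly. A bundle that meets more than $\Delta$ bundles of $I$ avoids all the drawn bundles with probability at most $n^{-2}$. Hence there is a set $F\subseteq I$ with $|F|\le s$ such that every bundle requested in $A(F)$ meets at most $\Delta$ bundles of $I$.

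List every bundle requested in $A(F)$ at price $w_t$, with quota $n$. If available entries cover a buyer's bundle, then her own bundle is listed and available. The menu is therefore subadditive.

**Competitive Ratio.** Let $X\subseteq A(F)$ with $|X|\le k$. The set $A(F\cup X)$ contains at least $t-s-k\Delta\ge t/2$ members of $I$. By our choice of the realization, $F\cup X$ is not poor.

Now draw the actual values. With probability at least $1-(n+1)^k\exp(-t/32)\ge1/2$, every such set $A(F\cup X)$ contains more than $t/8\ge k$ active buyers.

On this event, more than $k$ entries are sold in every order. Otherwise, form $X$ by choosing, for each entry sold, a buyer in $A(F)$ who requests it. Every active buyer in $A(F\cup X)$ found her own entry available, and so made a purchase. There are more than $k$ of them, a contradiction.

The expected welfare is thus at least $(k+1)w_t/2=\Omega(tw_t/\ln^2n)$. For $t<t_0$, we use the single-price menu of Lemma 6. So, for every $t$, $\min\{w_t,\tau\}$ is at most $O(\ln^2n/t)$ times the welfare of the best of these menus. Summing in (1) proves the theorem. ∎

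## 9 Downward-Closed Constraints: The Proof of Theorem 3

In this section, $\mathrm{BEST}$ refers to non-adaptive threshold rules. Inequality (1) uses only downward closure. Lemma 6 still holds, by giving every element the threshold $\tau$.

**The Rank Bound.** Fix $t\ge t_0$, and take $y$ from Lemma 10. Independently for each $b$, set $\theta_b=w_t$ with probability $y_b/a_b$, and $\theta_b=\infty$ otherwise. The set $P$ of elements that meet their thresholds contains each $b$ independently with probability $y_b$.

The Poisson multiset of Lemma 10 rarely has repetitions, so $y_b\le1/2$ for every $b$. We can thus couple $P$ inside it, and $P$ is feasible with probability at least $0.99$. Whenever $P$ is feasible, all of it is accepted.

If $|y|\ge1$, Cauchy–Schwarz shows that the expected number of accepted elements is at least
$$|y|-\sqrt{0.01\,(|y|^2+|y|)}\ge|y|/2.$$
This proves (5) in that case. If $|y|<1$ or $t<t_0$, then $\sqrt t=O(\ln n)$, and (5) follows from $\tau\le\mathrm{BEST}$. Summing in (1) gives the ratio $O(\sqrt r\log n)$.

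**The Bound in $n$.** Let $t\ge t_0$ and $Z=\{b:a_b<t/(100n)\}$. The probability that $Z$ has at least $t/10$ active elements is at most $\exp(-t/10)<1/n$. Hence some feasible set of at least $t/2$ elements is disjoint from $Z$.

Give these elements the threshold $w_t$, and all others the threshold $\infty$. The expected welfare is at least $w_tt^2/(200n)$. So $w_t\le(200n/t^2)\,\mathrm{BEST}$.

Let $k=\lceil(n/\ln n)^{2/3}\rceil$, which is at least $t_0$ for large $n$. In (1), use (5) for $t\le k$ and the last bound for $t>k$. The ratio is
$$O(\sqrt k\ln n+n/k)=O\big((n\ln^2n)^{1/3}\big).$$
For bounded $n$, the rank bound suffices. ∎

## 10 Lower Bounds

### 10.1 The Proof of Theorem 4

Put $\kappa=\lceil4\ln\rho\rceil$. We need a graph $G$ on $\rho^2$ vertices with two properties:

- All degrees lie in $[\rho/2,2\rho]$.
- Every set of $s\le\rho$ vertices spans at most $\kappa s$ edges.

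For large $\rho$, a random graph with edge probability $1/\rho$ has both. The first follows from Chernoff bounds. The second fails with probability at most
$$\sum_{s=1}^{\rho}\rho^{2s}\Big(\frac{3s}{2\kappa\rho}\Big)^{\kappa s}\le\sum_{s\ge1}\rho^{-2s}=o(1).$$

**Lower-Bound Instance.** Partition the vertices into $\rho$ blocks of size $\rho$. The items are the vertex tuples $(i_0,i_1,\dots,i_{B-1})$, with repetitions allowed, in which $i_1,\dots,i_{B-1}$ lie in a common block. There are $\rho^{B+2}$ items, and each has $B$ copies.

Let $E(i)$ be the set of items in which vertex $i$ occurs. Then $|E(i)|\le B\rho^B$. Each edge $\{i,j\}$ is a buyer who requests $E(i)\cup E(j)$. Independently, she is *active*, with value one, with probability $1/\rho$. Otherwise her value is zero. The number of buyers lies between $\rho^3/4$ and $\rho^3$.

Every matching is feasible, since an item involves at most $B$ vertices. An edge is active with no active adjacent edge with probability at least $\rho^{-1}(1-1/\rho)^{4\rho}$. Such edges form a matching, so $\mathrm{OPT}=\Omega(\rho^2)$.

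The *core* of a set $T$ of items is $\{i:E(i)\subseteq T\}$. The core of a purchased entry contains both endpoints of its buyer.

**Observation 11.** *If the cores of two sales intersect, there are at most $B\rho$ sales in total.*

*Proof.* Let $i$ be a common vertex of the two cores. Choose one core vertex from every other sale. If $B-1$ of these choices, say $i_1,\dots,i_{B-1}$, lie in one block, then the item $(i,i_1,\dots,i_{B-1})$ is sold $B+1$ times. So there are at most $2+(B-2)\rho$ sales. ∎

In particular, a feasible set of buyers is a matching or has size at most $B\rho$. This gives the bound on $r$.

**Analysis.** Fix the realized menu. An entry is *acceptable* to an edge if it has positive quota, contains her bundle and costs her at most one. Edges with no acceptable entry never buy, and we discard them. If an edge has exactly one acceptable entry, color her by that entry. Give every other edge a color of her own.

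Call two adjacent active edges of different colors a *collision*. If there is a collision, the adversary sends these two buyers first. If one of them has several acceptable entries, she goes second. In every case, the second buyer has an acceptable entry different from the one that the first buyer takes. That entry is still available, because $B\ge2$. So both buy, and Observation 11 limits the welfare to $B\rho$.

Let $Q$ be the set of edges whose color class touches fewer than $\rho$ vertices.

*Case 1: $|Q|\le12\kappa\rho^2$.* In a run with more than $B\rho$ sales, the cores sold are disjoint. At most $\rho$ of them have $\rho$ or more vertices. Every other sale is to an active edge of $Q$: that edge either has a color of her own, or her color class lies inside the core that she buys. The expected welfare is therefore at most $B\rho+|Q|/\rho\le(B+12\kappa)\rho$.

*Case 2: $|Q|>12\kappa\rho^2$.* Every nonempty subgraph of a color class in $Q$ has a vertex of degree at most $2\kappa$. By repeatedly removing such vertices, orient $Q$ so that each vertex has at most $2\kappa$ outgoing edges of each color.

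Let $o_i\le2\rho$ be the total out-degree of $i$, and let $U=\{i:o_i\ge6\kappa\}$. Then $\sum_{i\in U}o_i\ge6\kappa\rho^2$. By Cauchy–Schwarz,
$$\sum_{i\in U}o_i^2\ge36\kappa^2\rho^2.$$

At a vertex $i\in U$, each color accounts for at most a third of the outgoing edges. We can thus split these edges into two sets that share no color and each have size at least $o_i/3$. Each set contains an active edge with probability at least $1-\exp(-o_i/(3\rho))\ge o_i/(6\rho)$. If both do, there is a collision.

Different vertices have disjoint sets of outgoing edges. Hence
$$\Pr[\text{no collision}]\le\exp\Big(-\sum_{i\in U}\frac{o_i^2}{36\rho^2}\Big)\le\exp(-\kappa^2)\le\rho^{-3}.$$
The expected welfare is at most $B\rho+1$.

In both cases the expected welfare is $O((B+\log\rho)\rho)$, while $\mathrm{OPT}=\Omega(\rho^2)$. Averaging over the menu completes the proof. ∎

**Remark.** An adaptive seller earns $\Omega(\rho^2)$ on this instance by building a greedy matching. So does the non-subadditive menu that offers each $E(i)$ once at price $1/2$ and lets buyers take two entries. The single-entry hypothesis is therefore needed for this instance.

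### 10.2 The Proof of Theorem 5

There are $\rho^2$ groups of $\rho$ elements, arriving group by group. Each value is independently one with probability $1/\rho$, and zero otherwise. A set is feasible if it is empty or if, after its last-arriving element is deleted, it has at most one element from each group. This family is downward closed and has rank $\rho^2+1$. Taking one element of value one from each group that has any shows that $\mathrm{OPT}\ge\rho^2/2$.

Fix the thresholds. Say that a group *fails* if two of its elements meet their thresholds. In the first group that fails, the rule accepts two elements, and it can accept nothing afterwards.

Let $s_i$ be the probability that no group before group $i$ fails. Let $k_i$ be the number of elements of group $i$ with threshold at most one. The expected welfare is at most $\sum_is_ik_i/\rho$.

If $k_i\ge2$, then group $i$ fails with probability at least
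$$\binom{k_i}2\rho^{-2}(1-1/\rho)^{\rho}\ge\frac{k_i^2}{16\rho^2}.$$
The groups are independent, and at most one of them is the first to fail. Hence $\sum_{i:k_i\ge2}s_ik_i^2/\rho^2\le16$.

By Cauchy–Schwarz, the groups with $k_i\ge2$ contribute at most $4\rho$. The others contribute at most $\rho$. The expected welfare is thus at most $5\rho$, and this remains true after averaging over random thresholds. ∎

## 11 Conclusion

For fixed $B\ge2$ and polynomially many single-minded buyers, the optimal ratio of static subadditive menus against an almighty adversary is $\widetilde\Theta(m^{1/(B+2)})$. With unit capacities it is polylogarithmic.

Three cases remain open. First, we do not determine the optimal ratio when buyers assemble bundles from rationed pieces. Second, when unit capacities are mixed with larger ones, our bounds only place the exponent between $1/4$ and $1/3$. Third, our results cover networks with fixed routes, but not the routing model of [FPT25], where a buyer may use any of exponentially many paths.
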